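# Superposition Makes Transcoders Identifiable: Optimal Loss and Feature Recovery Without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse dictionary learning (SDL) is used to find the concepts that a neural network stores in superposition, but it is unclear when low reconstruction loss means that they have been found. Tang et al. (2025) placed sparse autoencoders, transcoders and crosscoders in one framework and argued, from an approximation in which features fire one at a time, that the objective is non-identifiable. We analyze the exact objective when order $d/\log n$ of $n$ independent features fire together in dimension $d$. We determine the asymptotically optimal loss over all one-hidden-layer models of polynomial size with arbitrary coordinatewise activations. We then prove that the cost of missing a set of features is, up to constants, the part of their output energy that the best linear map leaves unexplained. For autoencoders this cost is zero. For generic transcoders it is positive, and every near-optimal model has a neuron whose encoder has cosine $1-o(1)$ with the feature, for almost every feature. No sparsity penalty, anchor or width bound is needed. When the width is $(1+o(1))n$, encoder and decoder directions are both identified up to permutation and sign. Splitting a representation into an input block and a target block gives the same guarantee without supervision.

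## 1 Introduction

Neural networks appear to represent many more concepts than they have dimensions, each as a linear direction (Elhage et al., 2022). Sparse autoencoders (SAEs; Bricken et al., 2023), transcoders (Dunefsky et al., 2024) and crosscoders (Lindsey et al., 2024) try to recover these directions by fitting a wide hidden layer. Interpreting that layer presupposes that a good fit must use the true features.

Tang et al. (2025) wrote all three methods as one problem: predict $\mathbf x_r=W_r\mathbf x$ from $\mathbf x_p=W_p\mathbf x$, where $\mathbf x$ is a sparse feature vector. They approximated the loss by its one-feature terms and observed that the approximation can vanish with no feature recovered. Their remedy is to supply known directions as anchors. Yet experiments suggest that the methods differ, with transcoders finding better features than SAEs (Paulo et al., 2025; Korznikov et al., 2026).

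We show that the interference between simultaneously active features, which the approximation discards, can itself force identifiability. A neuron must distinguish a weak activation of its feature from interference. There is a sharp amplitude $\tau$ below which this is impossible, and a neuron pointing along the feature reaches $\tau$. A single misaligned neuron does not. The difficulty is that polynomially many neurons, with large cancelling weights and freely chosen activations, might imitate an aligned neuron or remove the interference. We prove that they can do neither.

Our contributions are the following.

- **Optimal loss.** We give its exact asymptotic value over all polynomial-size models. A JumpReLU model with one neuron per feature and a linear part attains it.
- **Identifiability.** We characterize which features the reconstruction loss forces a model to learn. The criterion separates transcoders from autoencoders.
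- **Decoder recovery.** The same inequality identifies what each feature writes to the output.
- **An anchor-free objective.** We turn autoencoding into an identifiable transcoding problem.

## 2 Preliminaries

### 2.1 Input Distribution and Model Representation

**Definition 2.1 (Features and Representations).** Each feature $i\in[n]$ independently fires a $\mathrm{Poisson}(p)$ number of times, with independent amplitudes of density $\nu$ on $(0,\infty)$. Its value $x_i$ is the sum of these amplitudes. The input is $\mathbf x_p=W_p\mathbf x\in\mathbb R^d$, and the target is $\mathbf x_r=W_r\mathbf x$, of any dimension. The columns of $W_p$ and $W_r$ are $w_i$ and $w_r^i$. Put

$$k=np,\qquad L=\log\frac1p,\qquad \nu_2=\int t^2\nu(t)\,dt,\qquad \sigma^2=\frac{k\nu_2}{d},\qquad \tau=\sigma\sqrt{2L}.$$

About $k$ features are active, $\sigma^2$ is the interference variance along any direction, and $\tau$ is the *detection threshold*.

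The definition includes, exactly, features that are zero with probability $S=e^{-p}$ and standard exponential otherwise: take $p\nu(t)=(e^{-t}-e^{-t/S})/t$ and compare Laplace transforms. This is the distribution of Tang et al.'s Linear Representation Bench with zero shift.

**Definition 2.2 (Nonlinear Residual).** Let $A$ minimize $\|W_r-AW_p\|_F$. The *residual* is $R=W_r-AW_p$, with columns $r_i$. Thus $RW_p^\top=0$.

### 2.2 Assumptions

We let $n\to\infty$ with constants $c_0\in(0,1)$, $C_0$ and $T$ fixed. Everything else may depend on $n$. Unmarked matrix norms are operator norms.

**Assumption 2.1 (Representation Assumptions).**

1. **Superposition:** $n^{c_0}\le d\le n^{1-c_0}$, $p\le1/2$, and $c_0\le\tau\le T-c_0$.
2. **Amplitudes:** $\nu(t)\le C_0e^{-t/C_0}$ everywhere, and $\nu\ge c_0$ on $(0,T]$.
3. **Incoherent tight frame:** $W_pW_p^\top=\frac ndI$ and $|\langle w_i,w_l\rangle-\delta_{il}|\le\mu:=(\log n)/\sqrt d$. Every column submatrix $W_S$ of $W_p$ satisfies $\|W_S\|^2\le C_0(1+|S|\log n/d)$.
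4. **No dominant output direction:** $\|w_r^i\|,\|r_i\|\le C_0$ and $\|R\|^2\le n^{1-c_0}$.

These imply $L\asymp\log n$ and $k\asymp d/\log n$, the compressed-sensing scale. Gaussian dictionaries satisfy condition 3 with high probability after a whitening that changes angles by $o(1)$ (Appendix C.4).

### 2.3 General Optimization Framework for SDL

**Definition 2.3 (Model and Loss).** A *model* is a function

$$f(v)=b+\sum_{j=1}^{n_q}u_j\,\phi_j(\langle e_j,v\rangle),$$

with unit encoder directions $e_j$, decoder vectors $u_j$, and Borel activations satisfying $|\phi_j(y)|\le1+|y|$. Its *size* is $\sum_j\|u_j\|$. Its loss is

$$\mathcal L(f)=\frac1k\,\mathbb E\|\mathbf x_r-f(\mathbf x_p)\|^2 .$$

Encoder norms, biases and thresholds are absorbed into $\phi_j$ and $u_j$. Every ReLU, JumpReLU or GELU model with polynomial width and polynomially bounded parameters has polynomial size, with or without a linear skip connection. The loss has no sparsity term.

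**Definition 2.4 (Recovery Error).** For $\gamma\in(0,1)$, neuron $j$ is *aligned* with feature $i$ if $|\langle e_j,w_i\rangle|>\gamma$. Define

$$\operatorname{err}_i(f,\gamma)=\operatorname{dist}\bigl(r_i,\ \operatorname{span}\{u_j: j\text{ is aligned with }i\}\bigr).$$

If no neuron is aligned with $i$, we say that $f$ *misses* $i$. In that case $\operatorname{err}_i=\|r_i\|$.

### 2.4 Instantiations: Existing SDL Methods

**Sparse Autoencoders.** Here $W_r=W_p$, so $R=0$.

**Transcoders.** Here $R$ is the part of the layer's action on features that a linear map cannot express. For independent Gaussian $W_p$ and $W_r$, we have $r_i=w_r^i+o(1)$.

**Crosscoders.** The matrices are concatenations over layers. A target block that also occurs in the input has zero residual. Other blocks behave as in a transcoder.

## 3 Theoretical Results

Section 3.1 gives the main inequality and Section 3.2 a matching construction. Section 3.3 derives identifiability. Proofs are in Appendix C. Define

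$$\mathcal L^*=\frac{\|R\|_F^2}{n}\int_0^\tau t^2\nu(t)\,dt .$$

### 3.1 Reconstruction Loss Controls Feature Recovery

**Theorem 3.1 (Loss–Recovery Inequality).** Under Assumption 2.1, for every $B\ge2$ and $\gamma\in(0,1)$ there is $c>0$, independent of $n$, such that every model of size at most $n^B$ satisfies

$$\boxed{\ \mathcal L(f)\ \ge\ \mathcal L^*+\frac cn\sum_{i=1}^n\operatorname{err}_i(f,\gamma)^2-o(1).\ }$$

The $o(1)$ is uniform over models, including their widths and activations.

The proof studies the mean response of the model when feature $i$ is added with amplitude $t$. Because features are rare, a model with bounded loss must keep the nonlinear part of this response exponentially small in $L$ for $t<\tau$. To be optimal, it must then switch the response on immediately above $\tau$. Misaligned neurons produce a response that stays analytic with controlled growth even after the interference is deconvolved. Such a function cannot switch on so abruptly.

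### 3.2 Characterizing the Optimal Loss

**Theorem 3.2 (Matching Construction).** Under Assumption 2.1, for every $I\subseteq[n]$ there is a JumpReLU model of width $|I|+2d$ and size $o(n^2)$ such that $|\langle e_j,w_i\rangle|=o(1)$ for all $j$ and all $i\notin I$, and

$$\mathcal L(f)\le\mathcal L^*+\frac1n\sum_{i\notin I}\|r_i\|^2\int_\tau^\infty t^2\nu(t)\,dt+o(1).$$

The same holds for a ReLU model of width $O(n^2)$.

Taking $I=[n]$ shows that **the optimal loss at size $n^B$ is $\mathcal L^*+o(1)$ for every fixed $B\ge2$**. Additional polynomial width and better activations gain nothing asymptotically.

This loss is caused by the architecture. For Gaussian $W_p$, the input determines $\mathbf x$ among vectors with fewer than $d/2$ active features. Since $k=o(d)$, an unrestricted predictor has loss $o(1)$. So $\mathcal L^*$ is the exact cost of using one hidden layer.

### 3.3 Characterizing Identifiability

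The two theorems give a two-sided criterion. Among models of size at most $n^B$ that miss a given set $J$ of features, the least excess loss is

$$\Theta\Bigl(\frac1n\sum_{i\in J}\|r_i\|^2\Bigr)\pm o(1).$$

The objective therefore forces the recovery of features exactly to the extent that they are used nonlinearly.

**Corollary 3.3 (Transcoders Are Identifiable).** Suppose also that $\|r_i\|\ge c_0$ for every $i$. Let $f$ have size at most $n^B$ and loss at most $\mathcal L^*+o(1)$.

1. For all but $o(n)$ features, $\max_j|\cos(e_j,w_i)|=1-o(1)$.
2. If $n_q\le(1+\eta)n$, there is an injection $i\mapsto j(i)$, defined on at least $(1-\eta-o(1))n$ features, with
$$|\cos(e_{j(i)},w_i)|=1-o(1),\qquad|\cos(u_{j(i)},r_i)|=1-o(1).$$

Part 1 says that both recovery metrics of Tang et al., GT Recovery and Maximum Inner Product, tend to one. In part 2 the identified output direction is $r_i$, which can differ from $w_r^i$.

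**Example 3.4 (Autoencoders, With or Without Anchors).** For any orthonormal basis $(o_a)$,

$$v=\sum_{a=1}^d o_a\bigl[\mathrm{ReLU}(\langle o_a,v\rangle)-\mathrm{ReLU}(-\langle o_a,v\rangle)\bigr].$$

A random basis gives an SAE with zero loss that misses every feature. Any anchored neuron can be added together with a copy having the opposite decoder. Hence, with enough width, reconstruction loss plus the anchoring penalty still has global minimizers that miss every unanchored feature.

## 4 Method

The criterion suggests giving an autoencoder a target with a nonzero residual. Given one representation $W\mathbf x\in\mathbb R^N$, fix $a\in(0,T)$ and set

$$d=\lceil2\nu_2kL/a^2\rceil .$$

*Split-input training* predicts the last $N-d$ coordinates from the first $d$, which are rescaled by $\sqrt{N/d}$. This choice of $d$ gives $\tau\to a$, even if the original representation has negligible interference.

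**Theorem 4.1 (Identifiability Without Anchors).** Let $W$ have independent $\mathcal N(0,1/N)$ entries. Suppose that $\nu$ satisfies Assumption 2.1(2), $n^{c_0}\le k\le n^{1-c_0}$, and $N\ge2d$. Fix $B\ge2$. With probability $1-o(1)$ over $W$, every split-input model of size at most $n^B$ whose loss is within $o(1)$ of the optimum satisfies both conclusions of Corollary 3.3. In those conclusions, $w_i$ and $r_i$ are replaced by the input and target blocks of the $i$-th column of $W$.

If $d=o(N)$, the target block carries almost all of each column's norm. The matched decoders then recover the full feature directions.

## 5 Conclusion

We determined the optimal loss of polynomial-size SDL models with coordinatewise activations at the compressed-sensing scale, and the cost of missing any set of features. Identifiability depends on the target. Autoencoders can avoid the features by copying their input. A transcoder that uses features nonlinearly must separate them from interference, and doing so optimally requires aligned neurons.

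## A Related Works

### A.1 Sparse Dictionary Learning

The input–target formulation and the encoder recovery metrics come from Tang et al. (2025). Classical uniqueness theorems require the learned code to be sparse (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Nelson et al. (2026) prove near-identifiability of SAEs under a restricted isometry condition on the learned dictionaries. Dorrell (2026) studies the structure of optima of sparse dictionary objectives. Theorem 3.1 requires neither sparse learned codes nor a well-conditioned learned dictionary.

Predicting one part of a signal from another is an established idea (Zhang et al., 2017), and Chidambaram et al. (2023) analyze masking for over-realized sparse coding. What Section 4 adds is a recovery guarantee for every near-optimal model.

### A.2 Limits of Shallow Inference

O'Neill et al. (2025) prove that a linear–nonlinear encoder has a nonzero amortization gap, which Barin-Pacela et al. (2026) study experimentally. Garg et al. (2026) and Bamberger et al. (2023) prove worst-case obstructions for linear readouts and one-hidden-layer ReLU networks, respectively. Koehler and Risteski (2018) ask whether shallow networks can match deep ones at sparse recovery. We obtain the exact average-case loss for one hidden layer of any polynomial size.

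The threshold $\sigma\sqrt{2\log(1/p)}$ is classical for Gaussian noise (Donoho and Johnstone, 1994). Our data are noiseless, so that statistical lower bound does not apply. Ivanitskiy et al. (2026) prove support recovery by thresholding up to sparsity of order $d/\log n$. Theorem 3.2 uses the same kind of estimator.

### A.3 Neuron Recovery and Proof Techniques

Zhou et al. (2021) show that a student with sufficiently small loss on Gaussian inputs has a neuron near each teacher neuron. Here there is no teacher network, the optimal loss is positive, and the tolerated excess loss does not shrink with $n$.

Fourier analysis of single neurons is standard in depth separation (Eldan and Shamir, 2016). Lemma C.2 uses Richardson extrapolation. Lemma C.5 is a local form of the classical logarithmic-integral argument.

## B Limitations

- **Optimization.** The results concern population loss. They do not show that training reaches a near-optimal model, and we report no experiments.
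- **Constants.** The statements are asymptotic. The proof gives $c=\exp(-O(B+(1-\gamma)^{-1}))$.
- **Activations.** Per-sample Top-$k$ couples neurons and is not covered.
- **Data.** Features are independent and equally frequent, and their amplitudes extend down to zero.
- **Extra neurons.** At large width the features occur among the encoders, but other neurons may be polysemantic.

## C Proofs of the Theorems

Write $g_{il}=\langle w_i,w_l\rangle$, $\operatorname{avg}_i=\frac1n\sum_i$ and $\mathbf i=\sqrt{-1}$. Let $Z$ be standard normal. The notation $X\lesssim Y$ means $X\le L^{O(1)}Y$. Constants may depend on all fixed parameters unless stated otherwise, but never on $n$ or $f$. Throughout, $n$ is large.

The firings form a Poisson process on $[n]\times(0,\infty)$ with intensity $\lambda(\{l\}\times dt)=p\nu(t)dt$. Let $D_z$ denote the change in a functional when the firing $z$ is added. We use three published facts.

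**Poisson variance formulas** (Last and Penrose, 2011). For square-integrable $g$, summing over coordinates if $g$ is a vector,

$$\operatorname{Var}g=\sum_{m\ge1}\frac1{m!}\int\|\mathbb E D_{z_1}\cdots D_{z_m}g\|^2\,d\lambda^m\ \le\ \int\mathbb E\|D_zg\|^2\,d\lambda.\tag{1}$$

**Hermite bound** (Indritz, 1961). The polynomials $\mathrm{He}_m(y)=\mathbb E(y+\mathbf iZ)^m$ satisfy

$$|\mathrm{He}_m(y)|\le\sqrt{m!}\,e^{y^2/4}\qquad(y\in\mathbb R).\tag{2}$$

**Potential theory** (Ransford, 1995). If $G$ is holomorphic and vector-valued, then $\log\|G\|$ is subharmonic. For subharmonic functions bounded above on a bounded domain, the maximum principle allows finitely many exceptional boundary points.

### C.1 Proof of Theorem 3.1

We take $c\le1$, so we may assume $\mathcal L(f)\le C_0^2(\nu_2+1)$. Then $\operatorname{Var}f(\mathbf x_p)=O(k)$. Define the mean response

$$F(v)=\mathbb Ef(\mathbf x_p+v).$$

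The $m=1$ term of (1), applied to $\mathbf x_r-f(\mathbf x_p)$, gives

$$\mathcal L(f)\ge\operatorname{avg}_i\int\|E_i(t)\|^2\nu(t)\,dt,\qquad E_i(t)=tw_r^i-F(tw_i)+F(0).\tag{3}$$

#### Step 1: The mean response is almost band-limited.

**Lemma C.1.** Let $\Omega=L^2$. There are functions $a_j$ with $|a_j(\xi)|\le2n^2e^{-\sigma^2\xi^2/2}$ such that

$$\tilde F(v)=b+\sum_ju_j\int_{-\Omega}^{\Omega}a_j(\xi)e^{\mathbf i\xi\langle e_j,v\rangle}d\xi$$

is real for real $v$, and $\|F(v)-\tilde F(v)\|\le e^{-cL^3}$ for $\|v\|\le n$.

*Proof.* Fix a neuron with direction $e$ and activation $\phi$. Put $b_l=\langle e,w_l\rangle$ and $Y=\langle e,\mathbf x_p\rangle$. Tightness gives $\sum_lb_l^2=n/d$. For $S=\{l:b_l^2>2\mu\}$, Gershgorin's theorem gives

$$\sum_Sb_l^2\le1+|S|\mu\le1+\tfrac12\sum_Sb_l^2,$$

so $\sum_Sb_l^2\le2$. For $|\xi|\le\Omega$, the characteristic function $\chi$ of $Y$ therefore satisfies

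$$-\log|\chi(\xi)|\ge p\sum_{l\notin S}\int(1-\cos(\xi tb_l))\,\nu(t)dt\ge(1-O(\mu\Omega^2))\Bigl(1-\frac{2d}n\Bigr)\frac{\sigma^2\xi^2}2 .$$

Hence $|\chi(\xi)|\le2e^{-\sigma^2\xi^2/2}$ in this range.

For higher frequencies, let $S'=\{l:1/(4d)\le b_l^2\le2\mu\}$. Then $\sum_{S'}b_l^2\ge n/(2d)$. Split off an independent Poisson subprocess of constant intensity $pc_0$ on $S'\times(0,T]$. Its total rate $\Lambda=pc_0T|S'|$ satisfies $L^3\le\Lambda\le k$, because $|S'|\ge n/(4d\mu)$.

Let $\psi$ be the characteristic function of the contribution to $Y$ of one firing of this subprocess. It is a mixture of characteristic functions of uniform laws. Using $1-|\sin u/u|\ge c\min(u^2,1)$, we get for $|\xi|\ge\Omega$

$$|\psi(\xi)|\le\frac{4\sqrt d}{T|\xi|},\qquad\Lambda(1-|\psi(\xi)|)\ge cp\,\Omega^2\sum_{S'}b_l^2\ge c'L^3.$$

The subprocess has at least two firings except with probability $(1+\Lambda)e^{-\Lambda}$. The law of $Y$ restricted to this event has a Fourier transform $\chi_2$ with

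$$|\chi_2-\chi|\le(1+\Lambda)e^{-\Lambda},\qquad|\chi_2|\le\Lambda^2|\psi|^2e^{-\Lambda(1-|\psi|)}.$$

In particular, $\int_{|\xi|>\Omega}|\chi_2|\le e^{-cL^3}$.

Let $\phi^0=\phi\mathbf 1_{[-2n,2n]}$, so $|\widehat{\phi^0}|\le5n^2$. We have $|Y|\le2\sum_lx_l$ and $\mathbb E\exp(\sum_lx_l/2C_0)=e^{O(k)}$. Replacing $\phi$ by $\phi^0$ thus changes $\mathbb E\phi(Y+y)$ by at most $e^{-cn}$ for $|y|\le n$. Fourier inversion for the restricted law now proves the claim for this neuron, with $a=\widehat{\phi^0}\chi/2\pi$. Summing over neurons multiplies the error by at most $n^B$. ∎

Define normalized derivatives

$$\alpha_{im}(t)=\frac{\sigma^m}{\sqrt{m!}}\,\frac{d^m}{dt^m}\tilde F(tw_i).$$

Since $\mathbb E|Z|^m\le\sqrt{m!}$, Lemma C.1 gives the crude bound

$$\|\alpha_{im}(t)\|\le n^{B+3}(1+\mu)^{m/2}\qquad(m\ge1,\ t\in\mathbb R).\tag{4}$$

#### Step 2: Derivatives can be simulated by adding firings.

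Let $\epsilon_{il}=(d/n)g_{il}$, so that $w_i=\sum_l\epsilon_{il}w_l$. For a function $q$, define

$$(\mathcal D_{i,q}F)(v)=\sum_l\epsilon_{il}\int q(t)\,[F(v+tw_l)-F(v)]\,\nu(t)dt .$$

We need these operators to reproduce derivatives to arbitrary polynomial accuracy. We also need $q$ to have almost the smallest possible norm, since that norm determines the threshold.

**Lemma C.2.** Fix $K$. There are $O(1)$ functions $q_a$ with $\nu_2\|q_a\|_{L^2(\nu)}^2\le1+O(1/L)$, and scalars $|\ell_a|\lesssim1$, such that

$$\alpha_{im}(t)=\frac{\sigma^m}{\sqrt{m!}}\sum_a\ell_a\,(\mathcal D_{i,q_a}^mF)(tw_i)+O(n^{-2})$$

for all $i$, $1\le m\le KL$ and $t\in[0,T]$.

*Proof.* Fix a unit vector $e$ and $|\xi|\le\Omega$, and put $b_l=\langle e,w_l\rangle$. The operator $\mathcal D_{i,q}$ multiplies $e^{\mathbf i\xi\langle e,v\rangle}$ by

$$\zeta(q)=\sum_l\epsilon_{il}\int q(t)(e^{\mathbf i\xi tb_l}-1)\,\nu(t)dt .$$

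Differentiation along $w_i$ multiplies it by $\mathbf i\xi b_i=\mathbf i\xi\sum_l\epsilon_{il}b_l$.

*A choice of small norm.* Let $q^{(0)}(t)=t\mathbf 1_{t\le L}/\int_0^Lu^2\nu(u)du$. Then $\nu_2\|q^{(0)}\|^2=1+O(e^{-cL})$. Also $\zeta(q^{(0)})=\mathbf i\xi b_i+\Delta$, where

$$|\Delta|\le C\Omega^2\sum_l|\epsilon_{il}|b_l^2\le C'\Omega^2(d/n+\mu)\le n^{-c_1}$$

for a constant $c_1>0$.

*An accurate choice.* Let $N_0=\lceil L^3\rceil$. Let $Q$ be the polynomial of degree at most $N_0$ such that $\int_0^TQP=P'(0)$ for all polynomials $P$ of degree at most $N_0$. Expanding in Legendre polynomials gives

$$\|Q\|_{L^2[0,T]}^2=T^{-3}\sum_{m\le N_0}(2m+1)m^2(m+1)^2=O(N_0^6).$$

Put $q^{(1)}=\mathbf 1_{(0,T]}Q/\nu$, so $\|q^{(1)}\|=O(L^9)$. On $[0,T]$, the degree-$N_0$ Taylor remainder of $e^{\mathbf i\xi tb_l}$ is at most $(2\Omega T)^{N_0+1}/(N_0+1)!\le e^{-2L^3}$. Hence $\zeta(q^{(1)})=\mathbf i\xi b_i+O(e^{-L^3})$.

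*Extrapolation.* Fix an integer $J>(B+2K+6)/c_1$. For $a=0,\dots,J$, put

$$\theta_a=\frac a{JL^{10}},\qquad q_a=(1-\theta_a)q^{(0)}+\theta_aq^{(1)}.$$

These functions satisfy the norm bound, and $\zeta(q_a)=\mathbf i\xi b_i+(1-\theta_a)\Delta+O(e^{-L^3})$.

Let $\ell_a$ be the Lagrange weights with $\sum_a\ell_aP(\theta_a)=P(1)$ whenever $\deg P\le J$. Then $|\ell_a|\le(JL^{10})^J$. In the binomial expansion of $\sum_a\ell_a\zeta(q_a)^m$, the terms containing $\Delta,\dots,\Delta^J$ cancel. Therefore

$$\Bigl|\sum_a\ell_a\zeta(q_a)^m-(\mathbf i\xi b_i)^m\Bigr|\lesssim n^{-c_1J}(1+2|\xi|)^m .$$

Integrate this in the representation of $\tilde F$, using $\mathbb E(\sigma+2|Z|)^m\le3^m\sqrt{m!}$ and $3^{KL}\le n^{2K}$. We obtain the asserted identity for $\tilde F$, with error $\lesssim n^{B+2+2K-c_1J}\le n^{-4}$.

Finally, the operators only evaluate their argument at points of norm $O(L^2)$, and each increases a supremum norm by a factor of at most $n$. Replacing $\tilde F$ by $F$ therefore costs $\lesssim n^{KL}e^{-cL^3}=o(n^{-2})$. ∎

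#### Step 3: Bounded loss forces small derivatives.

**Lemma C.3.** For fixed $K$:

- (a) $\operatorname{avg}_i\|\alpha_{i1}(0)\|^2\lesssim1$, and $\operatorname{avg}_i\|\alpha_{im}(0)\|^2\lesssim p+k\mu^m$ for $2\le m\le KL$.
- (b) $\operatorname{avg}_i\int_0^T\|\alpha_{im}(t)-\alpha_{im}(0)\|^2dt\lesssim1$ for $0\le m\le KL$.
- (c) $|\operatorname{avg}_i\langle r_i,\alpha_{i2}(0)\rangle|\le n^{-c}$.

*Proof.* Put $\Phi_m(z_1,\dots,z_m)=\mathbb ED_{z_1}\cdots D_{z_m}f(\mathbf x_p)$. By (1), $\|\Phi_m\|_{L^2(\lambda^m)}^2=O(m!\,k)$.

By Lemma C.2 it suffices to treat one $q=q_a$. Set $h_i(l,t)=\epsilon_{il}q(t)/p$. Then

$$\mathcal D_{i,q}^mF(0)=\int\Phi_m\,h_i^{\otimes m}\,d\lambda^m,\qquad\langle h_i,h_l\rangle_{L^2(\lambda)}=\frac{\nu_2\|q\|^2}{\sigma^2}\,g_{il},$$

where the second identity uses tightness. For $m\le KL$ we have $(\nu_2\|q\|^2)^m=O(1)$. So the Gram matrix of the functions $\sigma^mh_i^{\otimes m}$ is a bounded multiple of $(g_{il}^m)_{i,l}$.

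(a) The matrix $(g_{il}^m)$ has norm $n/d$ for $m=1$, and at most $2+n\mu^m$ otherwise. Bessel's inequality bounds $\frac{\sigma^{2m}}{m!}\sum_i\|\mathcal D_{i,q}^mF(0)\|^2$ by $O(k)$ times this norm. Divide by $n$.

(b) We have

$$\mathcal D_{i,q}^mF(tw_i)-\mathcal D_{i,q}^mF(0)=\int\Phi_{m+1}((i,t),\cdot)\,h_i^{\otimes m}\,d\lambda^m.$$

By Cauchy–Schwarz, its squared norm has $\lambda$-integral over $(i,t)$ at most $O(\sigma^{-2m}(m+1)!\,k)$. Divide by $k=np$ and use $\nu\ge c_0$. For $m=0$, use Lemma C.1 in place of Lemma C.2.

(c) By Cauchy–Schwarz,

$$\Bigl|\sum_i\langle r_i,\sigma^2\mathcal D_{i,q}^2F(0)\rangle\Bigr|^2\le Ck\sum_{i,l}\langle r_i,r_l\rangle g_{il}^2\le C'k\bigl(n+\mu^2n\|R^\top R\|_F\bigr).$$

Now $\|R^\top R\|_F\le\|R\|\|R\|_F\le C_0n^{1-c_0/2}$ and $k\mu^2\lesssim1$. After division by $n^2$, the bound is $\lesssim p+n^{-c_0/2}$. ∎

#### Step 4: Deconvolving the interference.

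Fix a small $\delta>0$, and put

$$\kappa=\delta/T,\qquad s=\sigma\sqrt{1-\kappa},\qquad\tau'=\tau\sqrt{1-\kappa}\in[\tau-\delta,\tau].$$

Let $m_0=\lceil3/c_0\rceil$, so that $n\mu^{m_0}\le1$. Let $H_i(z)$ be $\tilde F(zw_i)$ minus its Taylor terms at $0$ of degree less than $m_0$. This is an entire function of exponential type. Define the entire function

$$G_i(z)=\mathbb EH_i(z+\mathbf isZ).$$

The mean value property, applied to a complex Gaussian, gives

$$H_i(t)=\mathbb EG_i(t+sZ).\tag{5}$$

**Lemma C.4.** All but a fraction $\lesssim e^{-2\sqrt L}$ of the features are *good*, meaning that $\|\alpha_{im}(0)\|\le e^{-\sqrt L}$ for $3\le m<m_0$ and, uniformly in real $y$,

$$\|G_i(y)\|\le\exp\Bigl(\frac L2\Bigl(\frac{y^2}{\tau'^2}-1\Bigr)+o(L)\Bigr),\tag{6}$$

$$\|G_i(y)\|\le\exp\Bigl(\frac{\operatorname{dist}(y,[0,T])^2}{3s^2}+o(L)\Bigr).\tag{7}$$

*Proof.* Expand $H_i$ at a real point $t$ and apply (2):

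$$\|G_i(y)\|=\Bigl\|\sum_m\frac{s^mH_i^{(m)}(t)}{m!}\mathrm{He}_m\Bigl(\frac{y-t}s\Bigr)\Bigr\|\le\beta_i(t)\,e^{(y-t)^2/4s^2},\tag{8}$$

where $\beta_i(t)=\sum_ms^m\|H_i^{(m)}(t)\|/\sqrt{m!}$. For $m\ge m_0$, the summand of $\beta_i(t)$ is $(1-\kappa)^{m/2}\|\alpha_{im}(t)\|$. By (4), the terms with $m>KL$ total at most $n^{-2}$ if the constant $K$ is large enough.

For $m<m_0$, the derivative $H_i^{(m)}(t)$ vanishes at $t=0$. On $[0,T]$ it is a combination of $\alpha_{im}(t)-\alpha_{im}(0)$ and the $\alpha_{im'}(0)$ with $m<m'<m_0$, with coefficients $\lesssim1$. Lemma C.3(a,b) therefore gives

$$\operatorname{avg}_i\beta_i(0)^2\lesssim p,\qquad\operatorname{avg}_i\int_0^T\beta_i(t)^2dt\lesssim1 .$$

It also gives $\operatorname{avg}_i\|\alpha_{im}(0)\|^2\le n^{-c}$ for $3\le m<m_0$. By Markov's inequality, outside a fraction $\lesssim e^{-2\sqrt L}$ of features, the stated bounds on $\alpha_{im}(0)$ hold together with

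$$\beta_i(0)\le e^{\sqrt L}\sqrt p,\qquad\int_0^T\beta_i^2\le e^{2\sqrt L}.$$

Taking $t=0$ in (8) proves (6), since $4s^2=2\tau'^2/L$.

For (7), take an interval of length $s$ in $[0,T]$ containing the point of $[0,T]$ nearest to $y$. It contains a $t$ with $\beta_i(t)\le s^{-1/2}e^{\sqrt L}$. Apply (8) and the inequality $(u+1)^2/4\le u^2/3+1$. ∎

For good $i$ and $t\in[0,T]$, (7) gives

$$\mathbb E\bigl[\|G_i(t+sZ)\|;\ s|Z|>\delta\bigr]\le e^{o(L)}\,\mathbb E\bigl[e^{Z^2/3};\ |Z|>\delta/s\bigr]\le e^{-cL}.\tag{9}$$

Combining (5), (6) and (9) yields

$$\|H_i(t)\|\le e^{-cL}\qquad\text{for good }i\text{ and }0\le t\le\tau-3\delta.\tag{10}$$

#### Step 5: Misaligned neurons respond late.

**Lemma C.5.** Given $M,\beta,r>0$, there is $\varrho\in(0,r/2]$ with the following property. Let $\omega$ be subharmonic near the closed disk $|z|\le r$, with $\omega\le M$ on the disk and $\omega(y)\le\beta\min(y,0)$ on $[-r,r]$. Then $\omega(y)\le-\varrho$ for $|y|\le\varrho/2$.

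*Proof.* On the upper half-disk, consider the bounded harmonic function

$$U(z)=\frac\beta\pi\operatorname{Im}\Bigl(z\log\frac zr\Bigr)+(M+\beta r)\,\frac2\pi\arg\frac{r+z}{r-z}.$$

It equals $\beta\min(y,0)$ on the diameter and is at least $M$ on the arc. Hence $\omega\le U$. The reflected argument applies to the lower half-disk. For $\varrho\le r/2$ we obtain

$$\omega(\varrho e^{\mathbf i\vartheta})\le\varrho\Bigl[-\frac\beta\pi|\sin\vartheta|\log\frac r\varrho+3\beta+\frac{2M}r\Bigr].$$

At a point $|y|\le\varrho/2$, the Poisson kernel of this circle is at least $1/3$. Thus

$$\omega(y)\le\varrho\Bigl[-\frac{2\beta}{3\pi^2}\log\frac r\varrho+3\beta+\frac{2M}r\Bigr].$$

Choose $\varrho$ so small that the bracket is at most $-1$. ∎

Let $P_i$ be the orthogonal projection onto the orthogonal complement of the decoders of the neurons aligned with $i$. Then $\|P_ir_i\|=\operatorname{err}_i$. Put $b_{ji}=\langle e_j,w_i\rangle$. Up to a polynomial of degree less than $m_0$ with coefficients of norm at most $n^{B+4}$, the function $P_iG_i(z)$ equals

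$$\sum_{j:\,|b_{ji}|\le\gamma}P_iu_j\int_{-\Omega}^\Omega a_j(\xi)\,e^{s^2\xi^2b_{ji}^2/2}\,e^{\mathbf i\xi b_{ji}z}\,d\xi .$$

For $|z|\le T$, each integrand is bounded by $2n^2\exp(-(1-\gamma^2)\sigma^2\xi^2/2+T|\xi|)$. Since $1/(2\sigma^2)\le L/c_0^2$,

$$\|P_iG_i(z)\|\le e^{ML}\quad(|z|\le T),\qquad M=O\bigl(B+(1-\gamma)^{-1}\bigr).$$

**The constant $M$ does not depend on $\delta$.** This is the only use of misalignment.

Take $\varrho$ from Lemma C.5 with this $M$, $r=c_0/2$ and $\beta=1/(2T)$. From now on require $\delta<\varrho/8$. For good $i$, bounds (6) and (7) show that

$$\omega(z)=L^{-1}\log\|P_iG_i(\tau'+z)\|-\varepsilon_n$$

satisfies the hypotheses of the lemma, for a suitable $\varepsilon_n\downarrow0$. Here we used $\frac12(y^2/\tau'^2-1)\le(y-\tau')/(2T)$ for $0\le y\le\tau'$.

Thus $\|P_iG_i(y)\|\le e^{-\varrho L/2}$ for $|y-\tau'|\le\varrho/2$. By (5) and (9),

$$\|P_iH_i(t)\|\le e^{-cL}\qquad\text{for good }i\text{ and }\tau\le t\le\tau+\varrho/4.\tag{11}$$

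#### Step 6: Summing the losses.

Let $\tilde A$ be the Jacobian of $\tilde F$ at $0$, and put

$$v_i=\frac{\alpha_{i2}(0)}{\sqrt2\,\sigma^2},\qquad V_i(t)=t(\tilde A-A)w_i+t^2v_i,\qquad N_i^2=\|(\tilde A-A)w_i\|^2+\|v_i\|^2 .$$

Lemma C.3(a) and $\|Aw_i\|\le2C_0$ give $\operatorname{avg}_iN_i^2\lesssim1$. For good $i$ and $t\in[0,T]$,

$$E_i(t)=tr_i-V_i(t)-H_i(t)+O(e^{-\sqrt L/2}).\tag{12}$$

Since $RW_p^\top=0$, we have $\sum_i\langle r_i,(\tilde A-A)w_i\rangle=0$. Together with Lemma C.3(c), this gives $\operatorname{avg}_i\langle r_i,V_i(t)\rangle=o(1)$ uniformly on $[0,T]$. By Cauchy–Schwarz, deleting the features that are not good changes this average by $\lesssim e^{-\sqrt L}$.

Expand the square in (12) and use (10):

$$\frac1n\sum_{i\text{ good}}\int_0^{\tau-3\delta}\|E_i\|^2\nu\ \ge\ \mathcal L^*-O(\delta)+\frac{c_2}n\sum_{i\text{ good}}N_i^2-o(1).\tag{13}$$

Here $\int_0^{c_0/2}\|V_i\|^2\nu\ge c_2N_i^2$ because $t$ and $t^2$ are linearly independent.

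Above the threshold, apply $P_i$ to (12). Use (11) and $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ to get

$$\frac1n\sum_{i\text{ good}}\int_\tau^{\tau+\varrho/4}\|E_i\|^2\nu\ \ge\ c_3\varrho\operatorname{avg}_i\operatorname{err}_i^2-\frac{C_3}n\sum_{i\text{ good}}N_i^2-o(1).\tag{14}$$

The constants $c_2,c_3,C_3$ and the constant in $O(\delta)$ depend only on $c_0,C_0,T$.

Add (13) to $\min(1,c_2/C_3)$ times (14). The two intervals are disjoint and the integrands are nonnegative, so (3) gives

$$\mathcal L(f)\ge\mathcal L^*+c\operatorname{avg}_i\operatorname{err}_i^2-O(\delta)-o(1),\qquad c=\min\{1,\ c_3\varrho\min(1,c_2/C_3)\}.$$

Since $c$ does not depend on $\delta$, letting $\delta\to0$ sufficiently slowly proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Fix a small $\delta>0$, and put $y_i=\langle w_i,\mathbf x_p-\mathbb E\mathbf x_p\rangle$.

#### Step 1: Few neurons fire.

Let $J\subset[n]$ have one or two elements. On the event that $x_i=0$ for all $i\in J$,

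$$\sum_{i\in J}y_i\le Y:=\sum_{l\notin J}\Bigl(\sum_{i\in J}g_{il}\Bigr)(x_l-\mathbb Ex_l).$$

The coefficients have absolute value at most $2\mu$, and their squares sum to at most $(|J|+o(1))n/d$. For $u=(\tau+\delta)/\sigma^2=O(L)$, the compound Poisson formula gives $\log\mathbb Ee^{uY}\le(1+o(1))|J|u^2\sigma^2/2$. Chernoff's bound then yields

$$\Pr\bigl(x_i=0\text{ and }y_i>\tau+\delta\text{ for all }i\in J\bigr)\le p^{|J|(1+c)}.\tag{15}$$

Let $S=\{i:y_i>\tau+\delta\}$. Counting active and inactive features separately gives $\mathbb E|S|^2=O(k^2)$.

#### Step 2: A smooth threshold.

Let $\Theta$ be a smooth distribution function of a law on $[\tau+2\delta,\tau+3\delta]$. Put $\phi(y)=y\Theta(y)$, so that $\phi'$ and $\phi''$ are $O_\delta(1)$. Consider the model

$$f(\mathbf x_p)=b+A\mathbf x_p+\sum_{i\in I}r_i\phi(y_i),$$

with $b$ chosen to center the error. Adding a firing $(l,t)$ changes the error by

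$$r_l\bigl[t-\mathbf 1_{l\in I}(\phi(y_l+tg_{ll})-\phi(y_l))\bigr]-X_l(t),\qquad X_l(t)=\sum_{i\in I\setminus\{l\}}r_i[\phi(y_i+tg_{il})-\phi(y_i)].$$

Since $\mathbb Ey_l^2=O(\sigma^2)\to0$, the first bracket is $t-\mathbf 1_{l\in I}\phi(t)+o(1)$ in $L^2(\Pr\otimes\nu)$.

We show that $X_l$ is negligible. Amplitudes $t>\delta/\mu$ contribute $o(1)$, by the exponential tail of $\nu$ and the bound $\|X_l(t)\|=O(nt)$. For $t\le\delta/\mu$, only indices $i\in S$ contribute. With $\Xi=\sum_{i\in S\cap I}\phi'(y_i)r_iw_i^\top$, Taylor's theorem gives

$$\|X_l(t)\|\le t\|\Xi w_l\|+Ct\mathbf 1_{l\in S}+Ct^2\sum_{i\in S}g_{il}^2 .$$

By tightness,

$$\operatorname{avg}_l\|\Xi w_l\|^2=\frac{\|\Xi\|_F^2}d\le\frac{C|S|\|W_S\|^2}d,\qquad\operatorname{avg}_l\Bigl(\sum_{i\in S}g_{il}^2\Bigr)^2\le\frac{4|S|\|W_S\|^2}d .$$

By Assumption 2.1(3) and Step 1, both have expectation $O(1/L)$. Also $\mathbb E|S|/n=O(p)$. Hence $\operatorname{avg}_l\int\mathbb E\|X_l\|^2\nu=o(1)$.

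Now apply the inequality in (1), using $(t-\phi(t))^2\le t^2\mathbf 1_{t\le\tau+3\delta}$. This gives the claimed loss bound up to $O(\delta)$, with a constant independent of $\delta$.

#### Step 3: Standard activations.

Draw independent thresholds $\theta_i\sim\Theta$, and replace $\phi(y_i)$ by the JumpReLU $y_i\mathbf 1_{y_i>\theta_i}$. Given the input, the changes are independent and centered. The expected increase in loss is therefore at most

$$\frac Ck\sum_i\Pr\bigl(y_i\in[\tau+2\delta,\tau+3\delta]\bigr).$$

Split each probability by the number of firings of $i$. Zero firings contribute $o(p)$ by (15). One firing contributes $O(\delta p)$, because $\nu\le C_0$. More firings contribute $O(p^2)$. So some choice of thresholds increases the loss by at most $O(\delta)+o(1)$.

For ReLU, note that $\phi$ is linear on each side of its transition interval. Interpolate it linearly at $n$ equally spaced points of that interval. The uniform error is $O(n^{-2})$, and the total change of slope is $O_\delta(1)$.

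Implement $A\mathbf x_p$ by $2d$ ReLU neurons in a random orthonormal basis, as in Example 3.4. With high probability all their inner products with features are at most $\mu$ in absolute value. The remaining encoders are $w_l/\|w_l\|$ for $l\in I$, so the alignment claim holds. The total size is $O_\delta(nk)$. Let $\delta\to0$ sufficiently slowly. ∎

### C.3 Proof of Corollary 3.3

For each fixed $\gamma$, Theorem 3.1 gives $\operatorname{avg}_i\operatorname{err}_i^2=o(1)$. The same holds if $\gamma\to1$ sufficiently slowly. A missed feature has $\operatorname{err}_i\ge c_0$, which proves part 1.

For $i\ne l$ we have $\langle e,w_i\rangle^2+\langle e,w_l\rangle^2\le1+2\mu$ for every unit $e$, so no neuron is aligned with two features. Since $n-o(n)$ features have an aligned neuron, at most $\eta n+o(n)$ have more than one. If $j$ is the only neuron aligned with $i$, then $\operatorname{err}_i$ is the distance from $r_i$ to the span of $u_j$. This is $o(1)$ for all but $o(n)$ features, which proves part 2. ∎

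### C.4 Proof of Theorem 4.1

Let $X$ be the rescaled input block of $W$, with independent $\mathcal N(0,1/d)$ entries. We use the standard bound that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$. All statements below hold with probability $1-o(1)$.

**Step 1: The input.** The matrix $\Sigma=(d/n)XX^\top$ satisfies $\|\Sigma-I\|=O(\sqrt{d/n})$. Put $W_p=\Sigma^{-1/2}X$, a tight frame. This change of input coordinates preserves losses, changes angles by $o(1)$, and changes sizes by a factor of at most two. A union bound over $S$ gives the required bound on $\|W_S\|$.

The matrix $\Pi=(d/n)W_p^\top W_p$ is a uniformly random orthogonal projection of rank $d$. Each $\Pi_{ii}$ has law $\mathrm{Beta}(d/2,(n-d)/2)$. Given $\Pi_{ii}$, the rest of column $i$ has uniform direction and norm at most $\sqrt{\Pi_{ii}}$. Concentration and a union bound give

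$$\max_{i,l}|g_{il}-\delta_{il}|=O(\sqrt{\log n/d})\le\mu.$$

**Step 2: The target.** The target block $W_r$ is independent of $\Pi$. Its squared column norms are $1-d/N+o(1)\ge1/2-o(1)$, and $\|W_r\|^2=O(1+n/N)$.

We have $R=W_r(I-\Pi)$. Given $\Pi$, column $i$ of $W_r\Pi$ is Gaussian with covariance $\Pi_{ii}I/N$. Hence $\max_i\|r_i-w_r^i\|^2=O(d/n)$.

Finally, $\tau\to a\in(0,T)$. After adjusting $c_0$ and $C_0$, Assumption 2.1 holds and $\min_i\|r_i\|\ge c_0$. By Theorem 3.2, a model within $o(1)$ of the optimum has loss at most $\mathcal L^*+o(1)$. Corollary 3.3, applied with $B+1$, completes the proof. ∎
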